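\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\di}{\operatorname{div}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bo}[1]{\mathbf{#1}}

\title{A short proof of $\Gamma$-convergence for partitions on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short and complete proof of the theorem of Bogosel and Oudet on the phase-field approximation of the total perimeter of partitions of a surface into cells of prescribed areas. The recovery sequence is built directly for an arbitrary partition of finite perimeter. No approximation by polyhedral or piecewise smooth partitions is needed, and the areas are corrected by adding constants.
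\end{abstract}

\maketitle

\section{Introduction}

This article concerns the partitions $(\omega_i)_{i=1}^n$ of a smooth hypersurface $S\subset\mathbb R^d$ into cells of prescribed areas $c_i$, and their cost
\[ \Per(\omega_1)+\dots+\Per(\omega_n).\]
Bogosel and Oudet \cite{BO} compute optimal partitions by replacing the cells with densities $u_i$, subject to $\sum_i u_i=1$ and $\int_S u_i=c_i$, and minimizing
\[ \sum_{i=1}^n\int_S\Big(\eps|\nabla_\tau u_i|^2+\frac1\eps u_i^2(1-u_i)^2\Big).\]
Their main result \cite[Theorem 2.2]{BO} says that this energy $\Gamma$-converges to one third of the cost. Our purpose is to give a simpler proof of it.

The Euclidean case of one phase goes back to Modica and Mortola \cite{MM}, and the volume constraint was treated by Modica \cite{Mo} and Sternberg \cite{St}. Baldo \cite{Ba} dealt with several phases, and Oudet \cite{Ou} with the Euclidean version of the energy above. Andrade, Conrado, Nardulli, Piccione and Resende \cite{ACNPR} studied Baldo's problem on closed Riemannian manifolds.

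The difficulty is the construction of a recovery sequence, which usually takes three steps. First the partition is approximated by a piecewise smooth one. This cannot be done cell by cell, since the cells must still fit together. It is a theorem in its own right, proved in Euclidean domains by Baldo \cite{Ba} and by Braides, Conti and Garroni \cite{BCG}, and it remains the usual tool (see for example \cite{AFL,CG}). Next, a profile is composed with distance functions and the result is repaired near the junctions. Finally the areas are restored by local modifications. The proof in \cite{BO} follows this plan, taking the first step for granted. Poliakovsky \cite{Po} obtains upper bounds for very general Euclidean energies by a different route, based on mollification and the fine properties of $BV$ functions.

The proof in Section \ref{sec:main} needs none of the three steps. It comes from the following observation. Suppose that open sets $E_1,\dots,E_n$ \emph{cover} $S$. We get one partition by giving each point to the first set containing it, and another by giving it to the last. A point of $\partial E_i$ lies inside some other $E_k$. If $k<i$, this piece of $\partial E_i$ is hidden in the first partition, and if $k>i$ it is hidden in the second. So in one of the two partitions the interfaces measure at most half of $\sum_i\mathcal H^{d-2}(\partial E_i)$. Each interface bounds two cells, so nothing has been lost. We apply this observation directly to densities. The covering consists of superlevel sets of the mollified cells, and averaging over the levels reduces the energy estimates to Fubini's theorem.

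Several ingredients are borrowed. The lower bound is the classical argument of \cite{MM,Mo}, and the correction of an integral by an additive constant appears in \cite{St}. Choosing a good level of a mollified characteristic function is the standard way to smooth a single set \cite[Theorem 3.42]{AFP}. Rounding points of a simplex with a random threshold, using an order of the labels or its reverse, is due to C\u alinescu, Karloff and Rabani \cite{CKR} in the multiway cut problem. Independent thresholds appear in \cite{KKSTY}, and random rounding of $BV$ functions in \cite{LLS}. These rounding results lose a constant factor. The point here is that, for a mollified partition and thresholds below $1/n$, the loss disappears in the limit.

\section{Theoretical result}
\label{sec:main}

Let $S\subset\mathbb R^d$ be a smooth compact manifold of dimension $d-1$ without boundary, not necessarily connected. Compactness is implicit in \cite{BO}; non-compact surfaces are treated in Section \ref{sec:noncompact}. We write $\nabla$ for the tangential gradient, $\nabla^2$ for the Hessian on $S$, $|\omega|$ for the area of $\omega$ and $\|\cdot\|_p$ for the norm of $L^p(S)$. For $u\in L^1(S)$ set
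\[ TV(u)=\sup\Big\{\int_S u\di_\tau\xi\ :\ \xi \text{ a tangent field of class } C^1_c,\ |\xi|\le1\Big\}.\]
Then $BV(S)=\{TV<\infty\}$ and $\Per(\omega)=TV(\chi_\omega)$. Being a supremum of continuous functionals, $TV$ is lower semicontinuous on $L^1(S)$. For $u\in H^1(S)$ it equals $\|\nabla u\|_1$.

The energy densities of a function $v$ and of a vector $\bo v=(v_1,\dots,v_n)$ are
\[ e(v)=\eps|\nabla v|^2+\frac1\eps W(v),\qquad e(\bo v)=\sum_{i=1}^n e(v_i),\qquad\text{where } W(s)=s^2(1-s)^2.\]
Note that $e(1-v)=e(v)$. Constants $C$ may depend on $S$, on $n$ and on the function being approximated, but not on the small parameters.

We first record the usual properties of mollifiers, transferred to $S$.

\begin{lem}\label{lem:moll}
For small $\delta>0$ there is a linear map $T_\delta:L^\infty(S)\to C^\infty(S)$, preserving order and constants, such that for every $u\in BV(S,\{0,1\})$ the function $f=T_\delta u$ satisfies
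\begin{gather}
\|f-u\|_1\le C\delta,\qquad \|\nabla f\|_\infty\le C\delta^{-1},\qquad \|\nabla^2f\|_2^2\le C\delta^{-3},\label{eq:rough}\\
\|\nabla f\|_1\le TV(u)+C\delta.\label{eq:sharp}
\end{gather}
\end{lem}

\begin{proof}
Fix a finite smooth partition of unity $(\psi_\alpha)$ subordinate to charts. Let $f_\alpha=\rho_\delta*u$ be the convolution with a standard even mollifier in the chart $\alpha$, and set $T_\delta u=\sum_\alpha\psi_\alpha f_\alpha$.

In a chart with area element $J\,dx$ we have $J\di_\tau\xi=\di(J\xi)$, so the Euclidean derivative $Du$ is a locally finite measure. Hence the standard estimates
\[ \|f_\alpha-u\|_{L^1}\le C\delta,\qquad \|D^kf_\alpha\|_{L^\infty}\le C\delta^{-k},\qquad \|D^kf_\alpha\|_{L^1}\le C\delta^{1-k}\qquad(k=1,2)\]
hold on the support of $\psi_\alpha$. The first is \cite[Lemma 3.24]{AFP}, and the others follow from $D^kf_\alpha=D^k\rho_\delta*u=D^{k-1}\rho_\delta*Du$. Since $\|\cdot\|_2^2\le\|\cdot\|_1\|\cdot\|_\infty$, they give \eqref{eq:rough}.

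For \eqref{eq:sharp}, write $\nabla f=\sum_\alpha\psi_\alpha\nabla f_\alpha+\sum_\alpha(f_\alpha-u)\nabla\psi_\alpha$. The second sum is $O(\delta)$ in $L^1$. Testing the first against a smooth tangent field with $|\xi|\le1$ gives
\[ \int_S\xi\cdot\sum_\alpha\psi_\alpha\nabla f_\alpha=-\int_S u\di_\tau\Big(\sum_\alpha\xi_\alpha\Big),\qquad \xi_\alpha=\frac1J\,\rho_\delta*(J\psi_\alpha\xi)\ \text{ in the chart }\alpha.\]
The metric, $J$ and $\psi_\alpha$ vary by $O(\delta)$ on balls of radius $\delta$, so $|\xi_\alpha|\le\psi_\alpha+C\delta$ with $C$ independent of $\xi$. Thus $|\sum_\alpha\xi_\alpha|\le1+C\delta$, and the first sum has $L^1$ norm at most $(1+C\delta)TV(u)$.
\end{proof}

From now on $\eps$ is small and
\[ \delta=\eps^{3/5},\qquad \gamma=\eps^{1/3},\qquad a=\frac1{2n}.\]
The scale $\delta$ is chosen so that $\eps^{2/3}\ll\delta\ll\eps^{1/2}$. The first inequality will make the Hessian of $T_\delta u$ negligible, and the second the error in the areas.

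We begin with a single phase. We place a transition layer along each level set of $T_\delta u$, and estimate only the average of the energies.

\begin{lem}\label{lem:one}
Let $u\in BV(S,\{0,1\})$ and $f=T_\delta u$. There are Lipschitz functions $v^t:S\to[0,1]$, for $t\in[a,2a]$, such that
\begin{equation}\label{eq:layer}
v^t=1\ \text{ on }\{f\ge t\},\qquad v^t=0\ \text{ on }\{f\le t-\gamma\},
\end{equation}
and, as $\eps\to0$,
\begin{equation}\label{eq:mean}
\frac1a\int_a^{2a}\Big(\int_S e(v^t)\Big)dt\le\frac13TV(u)+o(1).
\end{equation}
\end{lem}

\begin{proof}
Let $\eta=1/|\log\eps|$. Let $q$ be the solution of $q'=q(1-q)+\eta$ which goes from $q(-L)=0$ to $q(0)=1$, extended by constants outside $[-L,0]$. Then $L\le1/\eta$, $W(q)\le(q')^2$ and
\[ 2\int_{\mathbb R}(q')^2=2\int_0^1\big(s(1-s)+\eta\big)\,ds=\frac13+2\eta.\]
Define
\[ g=|\nabla f|+\eta,\qquad z=\frac{f-t}{\eps g},\qquad v^t=q(z).\]
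By \eqref{eq:rough} we have $L\eps g\le C\eps^{2/5}/\eta\le\gamma$, which proves \eqref{eq:layer}.

The density $e(v^t)$ vanishes almost everywhere outside $\{-L<z<0\}$. This set is contained in $A=\{a-\gamma<f<2a\}$, and on it
\[ \eps|\nabla z|=\frac{|\nabla f-\eps z\nabla g|}{g}\le K:=1+\frac{L\eps|\nabla g|}{g},\qquad\text{so that}\qquad e(v^t)\le\frac{2K^2}{\eps}q'(z)^2.\]
Neither $A$ nor $K$ depends on $t$. Integrating first in $t$, with $|dt|=\eps g\,|dz|$, we get
\begin{equation}\label{eq:fubini}
\int_a^{2a}\Big(\int_S e(v^t)\Big)dt\le\Big(\frac13+2\eta\Big)\int_A gK^2
=\Big(\frac13+2\eta\Big)\int_A\Big(\sqrt g+\frac{L\eps|\nabla g|}{\sqrt g}\Big)^2.
\end{equation}
Since $g\ge\eta$ and $|\nabla g|\le|\nabla^2f|$, \eqref{eq:rough} gives
\[ \big\|L\eps|\nabla g|/\sqrt g\big\|_2^2\le C\eta^{-3}\eps^2\delta^{-3}=C\eta^{-3}\eps^{1/5}\to0.\]
It remains to show that $\int_A g\le a\,TV(u)+o(1)$. The function $h(s)=\min\{s,a-\gamma\}+(s-2a)_+$ is $1$-Lipschitz and constant on $[a-\gamma,2a]$, and $h\circ f\to(1-a)u$ in $L^1(S)$. By \eqref{eq:sharp} and lower semicontinuity,
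\[ \int_A g\le\eta|S|+\|\nabla f\|_1-TV(h\circ f)\le TV(u)-(1-a)TV(u)+o(1).\qedhere\]
\end{proof}

To pass from one phase to several we use the observation made in the introduction. For densities it becomes a pointwise inequality.

\begin{lem}\label{lem:orders}
Let $v_1,\dots,v_n:S\to[0,1]$ be Lipschitz functions with $\max_iv_i=1$ everywhere, and let $Z_i=\{0<v_i<1\}$. Define
\[ w_i^+=v_i\prod_{j<i}(1-v_j),\qquad w_i^-=v_i\prod_{j>i}(1-v_j).\]
Then $\sum_iw_i^+=\sum_iw_i^-=1$, and almost everywhere
\begin{equation}\label{eq:orders}
\frac{e(\bo w^+)+e(\bo w^-)}2\le\sum_{i=1}^n e(v_i)\Big(1+n^2\sum_{j\ne i}\chi_{Z_j}\Big).
\end{equation}
\end{lem}

\begin{proof}
Both sums telescope to $1-\prod_j(1-v_j)=1$. Fix a point $x$ where all the $v_j$ are differentiable. If $x\notin Z_j$, then $v_j$ has an extremum at $x$. In computing densities at $x$ we may then replace $v_j$ by the constant $v_j(x)\in\{0,1\}$. In particular, the left side of \eqref{eq:orders} vanishes if $x$ lies in none of the sets $Z_j$.

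Suppose that $x$ lies in exactly one of them, say $Z_i$. Each of $\bo w^\pm$ is then either a constant vector of zeros and ones, with density $0$, or has $v_i$ and $1-v_i$ as its only nonzero entries, with density $2e(v_i)$. Take $k$ with $v_k(x)=1$. If $k<i$ then $\bo w^+$ is constant, and if $k>i$ then $\bo w^-$ is constant. So the left side is at most $e(v_i)$.

If $x$ lies in at least two of the sets, the right side is at least $n^2\sum_ie(v_i)$ and a crude bound is enough. For functions $b,c$ with values in $[0,1]$ we have
\[ |\nabla(bc)|\le|\nabla b|+|\nabla c|,\qquad bc(1-bc)\le b(1-b)+c(1-c).\]
Iterating and using the Cauchy--Schwarz inequality, we get $e(w_k^\pm)\le n\sum_ie(v_i)$ for each $k$. Summing over $k$ finishes the proof.
\end{proof}

We now come to the theorem of \cite{BO}. Given $c_1,\dots,c_n$ with $\sum_ic_i=|S|$, let
\[ X=\Big\{\bo u\in(L^1(S))^n\ :\ \sum_{i=1}^nu_i=1,\ \int_Su_i=c_i\text{ for all }i\Big\}.\]

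\begin{thm}\label{thm:main}
Let
\begin{align*}
F_\eps(\bo u)&=\sum_{i=1}^n\int_S\Big(\eps|\nabla u_i|^2+\frac1\eps u_i^2(1-u_i)^2\Big)&&\text{for }\bo u\in(H^1(S))^n\cap X,\\
F(\bo u)&=\frac13\sum_{i=1}^n\Per(\{u_i=1\})&&\text{for }\bo u\in(BV(S,\{0,1\}))^n\cap X,
\end{align*}
and extend both functionals by $+\infty$ to $(L^1(S))^n$. Then $F_\eps$ $\Gamma$-converges to $F$ in $(L^1(S))^n$ as $\eps\to0$.
\end{thm}

\begin{proof}
{\bf Lower bound.} Let $\bo u^\eps\to\bo u$ with $\liminf F_\eps(\bo u^\eps)<\infty$. Pass to a subsequence which realizes the lower limit and converges almost everywhere. Then $\bo u\in X$ because $X$ is closed, and $u_i\in\{0,1\}$ almost everywhere by Fatou's lemma. The function $\phi(s)=\int_0^s(r(1-r))_+\,dr$ is Lipschitz, so $\phi\circ u_i^\eps\to\phi\circ u_i=u_i/6$ in $L^1(S)$. Since $e(v)\ge2|\nabla(\phi\circ v)|$,
\[ \liminf F_\eps(\bo u^\eps)\ge2\sum_i\liminf TV(\phi\circ u_i^\eps)\ge\frac13\sum_iTV(u_i)=F(\bo u).\]

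{\bf Recovery sequence.} Let $F(\bo u)<\infty$ and $f_i=T_\delta u_i$. Take $t_1,\dots,t_n$ independent and uniformly distributed in $[a,2a]$, and let $v_i$ be the function that Lemma \ref{lem:one} associates with $u_i$ and $t_i$. Since $\sum_if_i=1$, at each point some $f_i$ is at least $1/n=2a$. Hence $\max_iv_i=1$ by \eqref{eq:layer}, and Lemma \ref{lem:orders} applies.

By \eqref{eq:layer}, a given point $x$ belongs to $Z_j$ only if $f_j(x)<t_j<f_j(x)+\gamma$. This event has probability at most $\gamma/a$ and is independent of $v_i$ for $i\ne j$. Integrating \eqref{eq:orders} over $S$, taking expectations and using \eqref{eq:mean}, we find
\[ \mathbb E\int_S\frac{e(\bo w^+)+e(\bo w^-)}2\le\Big(1+\frac{n^3\gamma}a\Big)\sum_i\mathbb E\int_Se(v_i)\le F(\bo u)+o(1).\]
For each $\eps$ we can therefore fix the thresholds and choose $\bo w\in\{\bo w^+,\bo w^-\}$ so that
\begin{equation}\label{eq:w}
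\int_Se(\bo w)\le F(\bo u)+o(1).
\end{equation}

{\bf Area constraints.} For small $\eps$ we have $\gamma\le a/2$, so $0\le w_i\le v_i\le\chi_{\{f_i>a/2\}}$. As $u_i\in\{0,1\}$, this gives $(w_i-u_i)_+\le\frac2a|f_i-u_i|$. The differences $w_i-u_i$ sum to zero, hence
\[ \sum_i\|w_i-u_i\|_1=2\sum_i\|(w_i-u_i)_+\|_1\le C\delta.\]
Set
\[ u_i^\eps=w_i+m_i,\qquad m_i=\frac1{|S|}\int_S(u_i-w_i).\]
The constants $m_i$ are $O(\delta)$ and sum to zero. Thus $\bo u^\eps\in(H^1(S))^n\cap X$ and $\bo u^\eps\to\bo u$. The gradients have not changed, and $\sqrt W$ is Lipschitz on $[-1,2]$, so the triangle inequality in $L^2$ gives
\[ F_\eps(\bo u^\eps)^{1/2}\le\Big(\int_Se(\bo w)\Big)^{1/2}+\frac{C\delta}{\sqrt\eps}.\]
Since $\delta/\sqrt\eps=\eps^{1/10}$, \eqref{eq:w} yields $\limsup F_\eps(\bo u^\eps)\le F(\bo u)$.
\end{proof}

\begin{rem}
The one-phase result \cite[Theorem 2.1]{BO} is the case $n=2$: on pairs $(u,1-u)$, both $F_\eps$ and $F$ are twice their one-phase counterparts.
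\end{rem}

\section{The case of non-compact surfaces}
\label{sec:noncompact}

The surfaces studied in \cite{BO} are compact, but the hypothesis is not written there. We therefore check that Theorem \ref{thm:main} holds for every complete $S$, in particular whenever $S$ is a closed subset of $\mathbb R^d$. We may assume $|S|<\infty$, since otherwise $X$ is empty. Beyond the finiteness of the area, compactness was used only for Lemma \ref{lem:moll}, so only the recovery sequence needs attention. Let $F(\bo u)<\infty$ and $\omega_i=\{u_i=1\}$.

Suppose first that $\bo u$ is locally constant outside a compact set. Take finitely many $\psi_\alpha\ge0$, compactly supported in charts, whose sum is at most $1$ and equals $1$ near that set. The proof of Lemma \ref{lem:moll} applies to each $u=u_i$ with $T_\delta u=u+\sum_\alpha\psi_\alpha(f_\alpha-u)$, and the rest of Section \ref{sec:main} is unchanged. This covers $d=2$, where $\bo u$ has finitely many jumps.

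For $d\ge3$, by a diagonal argument, it is enough to approximate $\bo u$ in $L^1$ and in total perimeter by partitions of this kind with the same areas. By completeness there is a proper locally Lipschitz function $r\ge0$ with $|\nabla r|\le1$: on the $k$-th component take $k$ plus the distance to a point. The coarea formula gives $\int_0^\infty\Per(\{r>R\})\,dR\le|S|$. So $U=\{r>R\}$ satisfies $|U|+\Per(U)\to0$ along a sequence $R\to\infty$.

Relabel the cells so that $c_1>0$, and fix distinct density points $x_2,\dots,x_n$ of $\omega_1$. For large $R$ choose geodesic balls $B_i$ centered at $x_i$, possibly empty, with $|\omega_1\cap B_i|=|\omega_i\cap U|$. Their radii tend to zero, so $|B_i|+\Per(B_i)\to0$, and the sets $U,B_2,\dots,B_n$ are eventually disjoint. For $i\ge2$, give $\omega_i\cap U$ to the first cell and $\omega_1\cap B_i$ to the $i$-th cell. The new partition has the same areas and is constant on $U$.

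The exchanged pieces have vanishing area. They also have vanishing perimeter. Indeed, if $|V|+\Per(V)\to0$, the submodularity and lower semicontinuity of the perimeter give
\[ \Per(\omega_i\cap V)\le\Per(\omega_i)+\Per(V)-\Per(\omega_i\cup V)\le o(1).\]
This is the required approximation.

\section{Conclusions}

The proof of Theorem \ref{thm:main} uses only mollification, the lower semicontinuity of the total variation and Fubini's theorem. It requires no information on the shape of the interfaces. Comparing two orders replaces the density of piecewise smooth partitions, the independence of the thresholds replaces the analysis of the junctions, and the choice $\delta\ll\sqrt\eps$ replaces the local corrections of the areas.

Lemma \ref{lem:orders} relies on the fact that all interfaces have the same cost, as they do in \cite{BO}. We make no claim about the general surface tensions considered in \cite{Ba}.

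\end{document}
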